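# Extrapolation Must See a Sample Twice: Optimal Rates for Stochastic Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, extrapolation reduces the cost of a strongly monotone game from $\kappa^2$ to $\kappa$, where $\kappa$ is the condition number. We determine when this gain survives sampling, for monotone Lipschitz samples and with no uniform bound on the variance. Among all algorithms that choose their query points independently of the sample being queried, plain stochastic gradient descent is minimax optimal, constants included. Extrapolation with fresh samples, optimism, averaging, adaptive step-sizes and streaming variance reduction therefore cannot improve on it in the worst case. Querying each sample a second time, at a point that depends on the first answer, restores the factor $\kappa$. We also find the whole trade-off. With $n$ samples and $m\le n$ repeated queries, the optimal contraction is $\exp(-\Theta(n/\kappa^2+\sqrt{nm}/\kappa))$. Finally, order $\kappa^2$ samples remain necessary, however often they are re-used, if the two players do not share them.

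## 1 Introduction

Gidel et al. (2019) proposed to train generative adversarial networks (GANs) with methods designed for variational inequality problems (VIPs), and in particular with *extrapolation*. With exact gradients its benefit is well understood. For a $\mu$-strongly monotone and $L$-Lipschitz operator, with $\kappa=L/\mu$, the gradient method needs order $\kappa^2\log(1/\varepsilon)$ steps. Order $\kappa\log(1/\varepsilon)$ steps suffice for extragradient (Korpelevich, 1976; Tseng, 1995) and for *extrapolation from the past* (Popov, 1980; Gidel et al., 2019, Thm. 1).

With stochastic gradients, one must also decide on which sample each gradient is computed. Gidel et al. consider three options: two fresh samples per update, one fresh sample together with a stored gradient, or one sample evaluated twice. Under a uniform variance bound, the second matches the first at half the cost. The third has a biased gradient estimate, receives the weakest guarantee, and is left to their appendix.

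Later work pointed the other way. Some methods that use fresh samples behave badly when the noise grows with the distance to the solution, while same-sample extrapolation does well (Chavdarova et al., 2019; Mishchenko et al., 2020; Zhang et al., 2021). These results concern particular methods or particular proof techniques. They leave open whether a better design could obtain the benefit of extrapolation from unbiased gradients. We show that none can.

**Contributions.** We compute the exact minimax error of the algorithms that never return to a sample, and show that stochastic gradient descent (SGD) attains it (Thm. 1). The lower bound allows randomization, unlimited memory and many simultaneous queries per sample. It holds for quadratic zero-sum games whose dimension is linear in the number of queries.

We then determine the minimax error for every budget of repeated queries, up to constants in the exponent and in the noise term (Thm. 3). Same-sample extrapolation is optimal when the budget is unrestricted (Thm. 2). Smaller budgets are handled by SGD interrupted by rare, long extrapolation steps. To reach the rate of exact gradients, the number of repeated queries must be proportional to the number of samples.

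Finally, we prove that repetition cannot remove the need for order $\kappa^2$ samples unless both players differentiate the same samples (Thm. 4). These effects are specific to games: in convex minimization, SGD already attains the optimal rate without repetition.

**Outline.** §2 defines the problem and the oracle. §3 treats fresh samples and §4 treats re-used samples. §5 discusses related work. The proofs are in §A–§D.

## 2 Stochastic games and the use of samples

### 2.1 Problem formulation

Let $\Omega\subset\mathbb R^d$ be a closed convex set containing the Euclidean ball of radius $R$ around $\omega_0=0$, and let $P_\Omega$ be the projection onto it. Given $F(\omega)=\mathbb E_\xi[F(\omega,\xi)]$, the problem is to

$$\text{find }\omega^*\in\Omega\quad\text{such that}\quad F(\omega^*)^\top(\omega-\omega^*)\ge0\quad\forall\omega\in\Omega. \tag{VIP}$$

For a zero-sum game, $\omega=(\theta,\varphi)$ and $F=(\nabla_\theta\mathcal L,-\nabla_\varphi\mathcal L)$. Throughout, $0<\mu<L$.

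**Assumption 1.** Every $F(\cdot,\xi)$ is monotone and $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** The mean $F$ is $\mu$-strongly monotone, that is, $(F(\omega)-F(\omega'))^\top(\omega-\omega')\ge\mu\|\omega-\omega'\|^2$. Moreover $\|\omega^*\|\le R$.

**Assumption 3.** $\mathbb E\|F(\omega,\xi)\|^2\le L^2\|\omega-\omega^*\|^2+\sigma^2$ for all $\omega$.

Assumption 3 is essentially a condition at the solution. If $\mathbb E\|F(\omega^*,\xi)\|^2=\sigma_*^2$, it follows from Assumption 1 with constants $\sqrt2L$ and $\sqrt2\sigma_*$. If $\sigma_*=0$, it holds with constants $L$ and $0$. This form will let us obtain an exact constant.

### 2.2 Rounds

An algorithm knows $\mu,L,\sigma,R$ and has oracle access to $n$ i.i.d. samples $\xi_1,\dots,\xi_n$. In one *round* it chooses an index $i$ and a nonempty list of points, and receives $F(\omega,\xi_i)$ for every $\omega$ in the list. These choices, and the output $\hat\omega$, are arbitrary measurable functions of the earlier answers and of a random seed. A round is *repeated* if its index was used in an earlier round. A mini-batch counts as several samples.

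We study dimension-free guarantees. Accordingly, an algorithm queries at most $Q$ points in total, where $Q$ may be arbitrarily large but does not depend on $d$. Let $\mathcal A(n,m)$ be the set of algorithms whose expected number of repeated rounds is at most $m$ on every problem. The minimax error is

$$\mathcal E(n,m)=\inf_{\mathcal A(n,m)}\ \sup\ \mathbb E\|\hat\omega-\omega^*\|^2,$$

where the supremum is over all $d$ and all problems on $\Omega=\mathbb R^d$ that satisfy Assumptions 1–3.

The class $\mathcal A(n,0)$ contains AvgSGD, AvgExtraSGD, AvgPastExtraSGD and Extra-Adam (Gidel et al., 2019, Alg. 1–4). It contains alternating updates with a new mini-batch at each turn. It also contains variance-reduced methods that evaluate a new sample at both the current iterate and earlier ones. In all of them, the query points are independent of the sample queried, which is what makes the answers unbiased.

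### 2.3 A bilinear example

Our main lower bounds use regularized bilinear games on $\mathbb R^p\times\mathbb R^p$,

$$\mathcal L(\theta,\varphi,\xi)=\tfrac\mu2\|\theta-\theta^*\|^2+(\theta-\theta^*)^\top M_\xi(\varphi-\varphi^*)-\tfrac\mu2\|\varphi-\varphi^*\|^2+a_\xi^\top\theta-b_\xi^\top\varphi, \tag{1}$$

with operator

$$F(\omega,\xi)=\begin{bmatrix}\mu(\theta-\theta^*)+M_\xi(\varphi-\varphi^*)+a_\xi\\ \mu(\varphi-\varphi^*)-M_\xi^\top(\theta-\theta^*)+b_\xi\end{bmatrix}.$$

We call the two blocks the $\theta$-answer and the $\varphi$-answer. The linear part is $\mu I+S_\xi$ with $S_\xi$ skew-symmetric. Put $\beta=\sqrt{L^2-\mu^2}$. Assumptions 1–3 hold if $\|M_\xi\|\le\beta$, $\|\omega^*\|\le R$, and $(a_\xi,b_\xi)$ is centered, is independent of $M_\xi$, and has second moment at most $\sigma^2$.

For intuition, take $\sigma=0$ and let $M_\xi/\beta$ be a uniformly random orthogonal matrix. An answer is the signal $\mu(\omega-\omega^*)$ plus a vector about $\kappa$ times longer that points in a random direction. Averaging this noise away takes about $\kappa^2$ samples. But $S_\xi^2=-\beta^2I$, so if $g=F(0,\xi)$, then

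$$\omega^*=\frac{F(g,\xi)-(1+2\mu)g}{L^2}.$$

Two rounds on a single sample solve this game exactly. The second query is informative because it depends on the sample.

## 3 Optimization with fresh samples

Define

$$\rho_0=R^2,\qquad \rho_{t+1}=\rho_t-\frac{\mu^2\rho_t^2}{L^2\rho_t+\sigma^2}. \tag{2}$$

**Theorem 1 (SGD is exactly optimal without repetition).** We have $\mathcal E(n,0)=\rho_n$. More precisely:

(i) Under Assumptions 1–3, the iterates $\omega_{t+1}=P_\Omega[\omega_t-\eta_tF(\omega_t,\xi_{t+1})]$ with $\eta_t=\mu\rho_t/(L^2\rho_t+\sigma^2)$ satisfy $\mathbb E\|\omega_n-\omega^*\|^2\le\rho_n$.

(ii) For every algorithm in $\mathcal A(n,0)$ that queries at most $Q$ points, and every $p\ge3Q+5$, some game (1) satisfies Assumptions 1–3 and

$$\mathbb E\|\hat\omega-\omega^*\|^2\ \ge\ e^{-\epsilon}R^2\Big(\frac{\rho_n}{R^2}\Big)^{1+\epsilon},\qquad\text{where }\ \epsilon=\frac{3Q+2}{p-3Q-4}.$$

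When $\sigma=0$, this reads

$$\mathcal E(n,0)=R^2(1-\kappa^{-2})^n,$$

which is the classical rate of the gradient method. It cannot be improved even though, in the hard games, every sample is strongly monotone and all samples have the same equilibrium. Dimension $p=6Q+6$ is enough to obtain the exponent up to a factor of two.

Thm. 1 is consistent with Thms. 3 and 4 of Gidel et al. (2019). On a ball of radius $R$, the uniform variance of the hard games is of order $L^2R^2$, so the variance term dominates those bounds.

## 4 Optimization with re-used samples

### 4.1 Extrapolation on the same sample

One step of ReExtraSGD (Gidel et al., 2019, Alg. 5) with step-size $\eta$ draws a new sample $\xi$ and computes

$$\omega'=P_\Omega[\omega-\eta F(\omega,\xi)],\qquad \omega^+=P_\Omega[\omega-\eta F(\omega',\xi)]. \tag{3}$$

It makes one repeated round per sample.

**Theorem 2.** Under Assumptions 1–3, ReExtraSGD with $\eta_t\le\frac1{15L}$ satisfies

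$$\mathbb E\|\omega_{t+1}-\omega^*\|^2\le\Big(1-\frac{\eta_t\mu}2\Big)\mathbb E\|\omega_t-\omega^*\|^2+2\eta_t^2\sigma^2 .$$

With the step-sizes of Lemma 1 in §A,

$$\mathbb E\|\omega_n-\omega^*\|^2\le\max\Big\{R^2e^{-n/(120\kappa)},\ \frac{64\sigma^2}{\mu^2n}\Big\}.$$

Rates of this form are known when strong monotonicity comes from a regularizer or from individual samples (Mishchenko et al., 2020; Gorbunov et al., 2022). Thm. 2 requires it only of the mean. The difficulty is that Assumption 2 cannot be applied at $\omega'$, which depends on $\xi$. We apply it at the midpoint of $\omega$ and $\omega^*$ instead.

### 4.2 Rare extrapolation

Let $V=\mathbb E\|F(\omega,\xi)\|^2$. The second-order term of an SGD step increases the squared distance to the solution by $\eta^2V$. A step (3) of size $1/(2L)$ decreases it by order $V/L^2$, up to the noise at the solution. One long extrapolation can therefore pay for about $(\eta L)^{-2}$ steps of SGD. This suggests the following method for $\Omega=\mathbb R^d$.

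> **Algorithm 1 (RareExtraSGD).** Given step-sizes $\eta_t\le\frac1{4L}$, for $t=0,\dots,n-1$:
>
> 1. Draw a sample $\xi_{t+1}$ and an independent coin with success probability $8\eta_t^2L^2$.
> 2. On success, obtain $\omega_{t+1}$ from $\omega_t$ by (3), with sample $\xi_{t+1}$ and step-size $\frac1{2L}$.
> 3. Otherwise, set $\omega_{t+1}=\omega_t-\eta_tF(\omega_t,\xi_{t+1})$.

**Theorem 3 (The value of repetition).** Let $\kappa\ge2$, $n\ge1$ and $m\ge0$. Put

$$\Lambda=\frac n{\kappa^2}+\frac{\sqrt{n\min\{m,n\}}}{\kappa},\qquad v=\min\Big\{R^2,\frac{\sigma^2}{\mu^2n}\Big\}.$$

Then

$$\max\{R^2e^{-12\Lambda},\ v/16\}\ \le\ \mathcal E(n,m)\ \le\ \max\{R^2e^{-\Lambda/20},\ 64v\}.$$

The upper bound is attained by SGD or by Algorithm 1.

The lower bound allows any adaptive order of rounds, including returns to old samples in later epochs. For $\varepsilon\le R^2/32$ and $\ell=\log(R^2/\varepsilon)$, the theorem shows that the number of samples needed for mean squared error $\varepsilon$ is

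$$\Theta\Big(\kappa\ell+\frac{\kappa^2\ell^2}{\ell+m}+\frac{\sigma^2}{\mu^2\varepsilon}\Big).$$

Thus the first $\ell$ repetitions gain at most a constant factor. When $\sigma=0$, reaching the rate $\kappa\ell$ of exact gradients takes $m=\Omega(\kappa\ell)$. Going beyond one repetition per sample again gains at most a constant factor, so ReExtraSGD is optimal among all algorithms.

Minimization behaves differently. If the samples are gradients of convex functions, SGD itself satisfies a recursion like that of Thm. 2 (Needell et al., 2014). The two lower bounds in §D.3 hold for every $m$ and are minimization problems. So repetition improves only constants there.

The trade-off also appears without strong monotonicity. For a convex-concave game, let $\mathrm{Gap}(\theta,\varphi)=\mathcal L(\theta,\varphi^*)-\mathcal L(\theta^*,\varphi)$.

**Corollary 1.** Consider unconstrained zero-sum games that have a saddle point with $\|\omega^*\|\le R$ and satisfy Assumptions 1 and 3 with $\sigma=0$. For $1\le m\le n$, the minimax value of $\mathbb E\,\mathrm{Gap}(\hat\omega)$ over $\mathcal A(n,m)$ is $\Theta(LR^2/\sqrt{nm})$.

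In particular, the rate is $1/n$ with full re-use and no better than $1/\sqrt n$ without re-use. This gap is weaker than the duality gap (see Gidel et al., 2019, §C.2), and we do not claim the upper bound for the latter.

### 4.3 Sharing samples between the players

In GAN training, the two players often draw separate mini-batches. Call an algorithm for zero-sum games *separated* if each round returns only one player's gradient, and all rounds on a given sample concern the same player.

**Theorem 4.** For every separated algorithm with $n$ samples, whatever its number of repeated rounds,

$$\sup\ \mathbb E\|\hat\omega-\omega^*\|^2\ \ge\ R^2\Big(1-\frac n{\kappa^2-1}\Big).$$

The supremum is over the games (1) that satisfy Assumptions 1–3 with $\sigma=0$.

To halve the error with $o(\kappa^2)$ samples, an algorithm must therefore do two things. It must query samples at points that depend on their own earlier answers (Thm. 1), and it must let both players use the same samples (Thm. 4). Step (3) does both.

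## 5 Related Work

The closest work is that of Zhang et al. (2021). Using integral quadratic constraints, they show that no linear time-invariant method has a better certifiable rate than the gradient method when the operator may change at every step. Under a multiplicative noise model, they find no acceleration for methods with one step of memory and one query per batch, and they give an accelerated method with two. The distinction between one and two queries thus appears in their work. Thm. 1 establishes it, under Assumptions 1–3, for all algorithms and independently of any certificate. We know of no earlier counterpart to Thms. 3 and 4.

Extragradient with independent samples was analyzed by Juditsky et al. (2011), and its single-call variants by Hsieh et al. (2019). Chavdarova et al. (2019) gave a bilinear game on which the independent-sample method diverges. Mishchenko et al. (2020) advocated re-using the sample and obtained bounds that depend on the noise only at the solution. Gorbunov et al. (2022) extended these bounds. Yoon and Loizou (2026) compare the two variants under weaker assumptions, where the same-sample method can also diverge. Ji et al. (2026) give recent upper bounds under state-dependent noise. Long extrapolations were combined with short updates by Hsieh et al. (2020), and the coin in Algorithm 1 is in the spirit of ProxSkip (Mishchenko et al., 2022).

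Lower bounds with exact gradients (Nemirovsky, 1992; Ibrahim et al., 2020) are linear in $\kappa$. Our model without repetition is the multi-point oracle of Arjevani et al. (2023). The use of rotation invariance to reduce adaptive matrix-vector algorithms to Krylov methods follows Nemirovsky (1992) and Chewi et al. (2023); we prove the version we need. The matrices in §D are truncations of standard free-product constructions (Voiculescu et al., 1992). The two examples in §D.3 are also standard; see Woodworth and Srebro (2021).

## 6 Conclusion

In stochastic monotone games, the worst-case benefit of extrapolation comes from evaluating a sample at a point that depends on that sample. Without this dependence SGD cannot be beaten, and with it the optimal rate follows a square-root law in the number of repetitions.

Our upper bounds assume monotone samples, so they do not cover neural GANs. Thms. 3 and 4 use games of exponentially large dimension, unlike Thm. 1. The exact constants for $m>0$, and the trade-off for $0<m<n$ under constraints, remain open.

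## A Proofs of the upper bounds

We write $u=\omega-\omega^*$ for the current error and $u^+$ for the next one. Within a single step, expectations are conditional on the past.

### A.1 Two lemmas

The first lemma is a standard choice of step-sizes.

**Lemma 1.** Let $a>0$, $b\ge0$ and $0<\bar\eta\le1/a$. Define $s_0=R^2$, $\eta_t=\min\{\bar\eta,as_t/(2b)\}$ and $s_{t+1}=(1-a\eta_t/2)s_t$, with $\eta_t=\bar\eta$ if $b=0$. If $r_0\le R^2$ and $r_{t+1}\le(1-a\eta_t)r_t+b\eta_t^2$, then

$$r_n\le\max\Big\{R^2e^{-a\bar\eta n/4},\ \frac{8b}{a^2n}\Big\}.$$

*Proof.* Since $b\eta_t^2\le a\eta_ts_t/2$, induction gives $r_t\le s_t$. The sequence $s_t$ decreases. If $\eta_t=\bar\eta$ for at least $n/2$ steps, the first bound holds. Every other step increases $1/s_t$ by at least $a^2/(4b)$, which gives the second bound in the remaining case. ∎

**Lemma 2.** Let $G$ be monotone and $L$-Lipschitz on $\mathbb R^d$, with $G(0)=0$. For all $u,u'$,

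$$G(u/2)^\top u\le2\,G(u')^\top u'+7L\|u-u'\|^2 .$$

*Proof.* Put $\Delta=G(u')^\top u'\ge0$, $\delta=u-u'$ and $q=2G(u/2)-G(u')$. For every $x$, monotonicity gives

$$0\le G(x)^\top x\le G(x)^\top x+(G(u')-G(x))^\top(u'-x)=\tfrac\Delta2+(2G(x)-G(u'))^\top\big(x-\tfrac{u'}2\big). \tag{4}$$

First take $x=u/2-q/(4L)$. Then $2G(x)-G(u')$ is within $\|q\|/2$ of $q$, and $x-u'/2=\delta/2-q/(4L)$. Hence

$$0\le\frac\Delta2+\frac34\|q\|\|\delta\|-\frac{\|q\|^2}{8L},$$

which implies $\|q\|\le2\sqrt{L\Delta}+6L\|\delta\|$. Now take $x=u/2$ in (4):

$$G(u/2)^\top u\le\Delta+q^\top\delta\le\Delta+2\sqrt{L\Delta}\,\|\delta\|+6L\|\delta\|^2\le2\Delta+7L\|\delta\|^2.\qquad∎$$

### A.2 Proof of Theorem 1(i)

Assumption 2 and (VIP) give $F(\omega)^\top u\ge\mu\|u\|^2$ on $\Omega$. The projection is nonexpansive, so by Assumption 3 an SGD step satisfies

$$\mathbb E\|u^+\|^2\le(1-2\eta\mu+\eta^2L^2)\|u\|^2+\eta^2\sigma^2. \tag{5}$$

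The coefficient of $\|u\|^2$ is nonnegative. If the mean squared error at time $t$ is at most $\rho_t$, then at time $t+1$ it is at most $\rho_t-2\eta_t\mu\rho_t+\eta_t^2(L^2\rho_t+\sigma^2)=\rho_{t+1}$. ∎

### A.3 Proof of Theorem 2

Consider step (3). Put $g=F(\omega,\xi)$, $g'=F(\omega',\xi)$, $u'=\omega'-\omega^*$ and $\delta=u-u'$. The optimality conditions of the two projections give

$$\begin{aligned}\|u^+\|^2&\le\|u\|^2-2\eta g'^\top u^+-\|\omega^+-\omega\|^2,\\ \|\omega'-\omega^+\|^2&\le\|\omega-\omega^+\|^2-2\eta g^\top(\omega'-\omega^+)-\|\delta\|^2 .\end{aligned}$$

Add them, and use $2\eta(g'-g)^\top(\omega'-\omega^+)\le\eta^2L^2\|\delta\|^2+\|\omega'-\omega^+\|^2$. This yields the usual extragradient inequality

$$\|u^+\|^2\le\|u\|^2-2\eta g'^\top u'-(1-\eta^2L^2)\|\delta\|^2 .$$

Let $G(x)=F(\omega^*+x,\xi)-F(\omega^*,\xi)$ and $\zeta=F(\omega^*,\xi)-F(\omega^*)$. Then $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le\sigma^2$ and $g'=G(u')+F(\omega^*)+\zeta$. Since $F(\omega^*)^\top u'\ge0$,

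$$\|u^+\|^2\le\|u\|^2-2\eta\,G(u')^\top u'-2\eta\zeta^\top u+2\eta\zeta^\top\delta-(1-\eta^2L^2)\|\delta\|^2. \tag{6}$$

Apply Lemma 2. For $\eta L\le1/15$ we have $1-\eta^2L^2-7\eta L\ge1/2$. Also $2\eta\zeta^\top\delta-\|\delta\|^2/2\le2\eta^2\|\zeta\|^2$. Therefore

$$\|u^+\|^2\le\|u\|^2-\eta\,G(u/2)^\top u-2\eta\zeta^\top u+2\eta^2\|\zeta\|^2 .$$

The point $u/2$ does not depend on $\xi$, so Assumption 2 gives $\mathbb E\,G(u/2)^\top u\ge\mu\|u\|^2/2$. This proves the recursion. The final bound is Lemma 1 with $a=\mu/2$, $b=2\sigma^2$ and $\bar\eta=1/(15L)$. ∎

### A.4 Upper bounds in Theorem 3 and Corollary 1

Let $\Omega=\mathbb R^d$ and $V=\mathbb E\|F(\omega,\xi)\|^2$. Use (6) with step-size $1/(2L)$, so that $\delta=g/(2L)$. We have $G(u')^\top u'\ge0$ and $\zeta^\top\delta/L\le\|\zeta\|^2/L^2+\|\delta\|^2/4$. The long step therefore satisfies

$$\mathbb E\|u^+\|^2\le\|u\|^2+\frac{\sigma^2}{L^2}-\frac V{8L^2}.$$

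The SGD step satisfies $\mathbb E\|u^+\|^2=\|u\|^2-2\eta F(\omega)^\top u+\eta^2V$. The long step has probability $8\eta^2L^2\le1/2$, and $F(\omega)^\top u\ge0$. Averaging over the coin gives

$$\mathbb E\|u^+\|^2\le\|u\|^2-\eta F(\omega)^\top u+8\eta^2\sigma^2. \tag{7}$$

For $m>0$, put $\bar m=\min\{m,n\}$ and $\bar\eta=\sqrt{\bar m/n}/(4L)$. The expected number of repeated rounds is then at most $8n\bar\eta^2L^2\le m$. Lemma 1 with $a=\mu$ and $b=8\sigma^2$ bounds the error of Algorithm 1 by

$$\max\Big\{R^2e^{-\sqrt{n\bar m}/(16\kappa)},\ \frac{64\sigma^2}{\mu^2n}\Big\}.$$

For SGD, use (5) and Lemma 1 with $a=\mu$, $b=\sigma^2$ and $\bar\eta=\mu/L^2$. The error is at most $\max\{R^2e^{-n/(4\kappa^2)},8\sigma^2/(\mu^2n)\}$. The larger of the two exponents is at least $\Lambda/20$. Both errors are also at most $R^2$, because $s_t$ decreases in Lemma 1. This proves the upper bound in Thm. 3.

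Inequality (7) did not use strong monotonicity. In Corollary 1, the function $\mathrm{Gap}$ is convex and $\mathrm{Gap}(\omega)\le F(\omega)^\top u$. Sum (7) with $\eta_t=\bar\eta$ and $\sigma=0$. The average of $\omega_0,\dots,\omega_{n-1}$ then has expected gap at most $R^2/(\bar\eta n)=4LR^2/\sqrt{nm}$. ∎

## B Reduction by random rotations

Given a game (1) and orthogonal matrices $O_1,O_2$, put $O=\mathrm{diag}(O_1,O_2)$. The *rotated game* has operator $\omega\mapsto OF(O^\top\omega,\xi)$ and solution $O\omega^*$. It is again of the form (1) and satisfies the same assumptions. Below, the output of an algorithm is treated as its last point.

**Lemma 3.** For every algorithm $A$ on $\mathbb R^p\times\mathbb R^p$ there is a randomized algorithm $A'$ with the following properties.

(a) On any game (1), the samples, the sequence of rounds and the error of $A'$ have the same joint law as those of $A$ on the game rotated by independent uniform $O_1,O_2$.

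(b) After fixing the index and the size of a round, $A'$ draws new independent standard Gaussian vectors $g_j,g_j'\in\mathbb R^p$ for each point $j$ of that round. It does the same for the output. The $\theta$-part of point $j$ lies in the span of $g_1,\dots,g_j$ and the $\theta$-answers of earlier rounds. The same holds for $\varphi$ with $g'_1,\dots,g'_j$.

*Proof.* The algorithm $A'$ simulates $A$. It multiplies each point requested by $A$ by $O^\top$, queries its own oracle there, and returns the answer multiplied by $O$. It generates $O_1$ and $O_2$ only as needed. We describe the procedure for $O_1$.

At any time, $O_1$ has been specified on the span $U$ of the $\theta$-parts of the points and answers of $A'$ so far. Given this information and the samples, $O_1$ is uniform among the orthogonal extensions. There are two operations.

- To compute $O_1^\top x$, write $x=O_1x_0+x_1$ with $x_0\in U$ and $x_1\perp O_1U$. The vector $O_1^\top x_1$ is conditionally uniform on the sphere of radius $\|x_1\|$ in $U^\perp$. Generate it by rescaling the projection of $g_j$ onto $U^\perp$.
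- To compute $O_1y$ for an answer $y$, generate the image of the component of $y$ in $U^\perp$ uniformly on the sphere of the same radius in $(O_1U)^\perp$, using auxiliary randomness.

In both cases the vector being mapped is determined by the samples, the seed of $A$ and the parts of $O_1,O_2$ already specified. By invariance of Haar measure, $O_1$ remains uniform among the extensions of the enlarged partial isometry, independently of $O_2$. This proves (a). Property (b) follows by induction. ∎

The proof applies unchanged when a round returns only one block of the answer.

## C Proof of Theorem 1(ii)

Fix a nonzero $e\in\mathbb R^p$. For a subspace $U$ not containing $e$, write $X(U)=\mathrm{dist}(e,U)^{-2}$.

**Lemma 4.** Let $E=(U+\mathbb Re)^\perp$ have dimension $D\ge4$. Let $w',w''$ be independent, each uniform on a centered sphere in some subspace containing $U^\perp$. Let their squared radii be $\alpha'>0$ and $\alpha''\ge0$. For $\lambda\in\mathbb R$ and $U'=U+\mathbb R(\lambda e+w'+w'')$,

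$$\mathbb E\,X(U')\le\Big(1+\frac1{D-2}\Big)X(U)+\frac{p-2}{D-3}\cdot\frac{\lambda^2}{\alpha'+\alpha''}.$$

*Proof.* Let $w=w'+w''$ and $r=\mathrm{dist}(e,U)$. Let $w_1$ be the coordinate of $w$ along $(e-P_Ue)/r$, and let $w_E$ be its projection onto $E$. Computing the distance from a point to a line in $U^\perp$ gives

$$X(U')=X(U)\Big(1+\frac{(\lambda r+w_1)^2}{\|w_E\|^2}\Big).$$

The projection of $w$ onto $U^\perp$ is rotation invariant. So the cross term has mean zero, and $\mathbb E[w_1^2/\|w_E\|^2]=1/(D-2)$. Since $X(U)r^2=1$, it remains to bound $\mathbb E\|w_E\|^{-2}$.

We use the following property of the Beta distribution. If a uniform unit vector in dimension $k$ is projected onto a subspace of dimension $j\ge3$, its inverse squared norm has mean $(k-2)/(j-2)$.

Put $W=\|w'_E\|^2+\|w''_E\|^2$. By this property and convexity of $x\mapsto1/x$,

$$\mathbb E\,W^{-1}\le\frac{p-2}{(D-2)(\alpha'+\alpha'')}.$$

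This suffices if $\alpha''=0$. Otherwise, let $c$ be the cosine of the angle between $w'_E$ and $w''_E$. It is symmetric and independent of their norms, and $\mathbb E(1-c^2)^{-1}=(D-2)/(D-3)$. The average of $\|w_E\|^{-2}$ over the two signs of $c$ is

$$\frac W{W^2-4c^2\|w'_E\|^2\|w''_E\|^2}\le\frac1{W(1-c^2)}.$$

Taking expectations finishes the proof. ∎

With $\lambda=0$, the lemma shows that adding an independent Gaussian direction multiplies $X$ by at most $1+1/(D-2)$ in expectation.

**The game.** In (1), take $\theta^*=\varphi^*=e$ with $\|e\|^2=R^2/2$. Let $M_\xi/\beta$ be a uniform orthogonal matrix, and let $a_\xi,b_\xi$ be uniform on the sphere of squared radius $\sigma^2/2$, all independent. By Lemma 3(a), it suffices to bound the error of $A'$ on this game from below, since some rotation is at least as hard for $A$ as the average one.

Put $D_0=p-3Q-1\ge4$ and

$$\tau=1+\frac1{D_0-2},\qquad \psi(z)=\frac{\mu^2}{\beta^2/z+\sigma^2/2}.$$

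Note that $(p-2)/(D_0-3)=1+\epsilon$ and $\tau^{3Q+1}\le e^\epsilon$. The function $\psi$ is increasing and concave, and $\psi(z)/z$ is nonincreasing.

We maintain subspaces $U,V$, initially zero. The first contains all the $g_j$ and all the $\theta$-answers so far. The second contains all the $g_j'$ and all the $\varphi$-answers. Write $X=X(U)$ and $Y=X(V)$.

**One round.** Suppose that a round has $K$ points $(\theta_j,\varphi_j)$ and that its sample is $(M,a,b)$. We enlarge the subspaces in three steps.

1. Add the $K$ new Gaussian vectors to each subspace, and call the results $U_1,V_1$. Then $\theta_j\in U_1$ and $\varphi_j\in V_1$. The round is not repeated, so $(M,a,b)$ is independent of everything so far.
2. Put $y=e-P_{V_1}e$ and $V_0=\mathrm{span}\{\varphi_j-P_{V_1}e\}_j$. Add $MV_0$ to $U_1$. This is a uniform subspace of dimension at most $K$, so it is distributed as a span of independent Gaussian vectors.
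3. Add the vector $-\mu e-My+a$. Since $y\perp V_0$, conditionally on $MV_0$ the vector $My$ is uniform on the sphere of squared radius $\beta^2/X(V_1)$ in $(MV_0)^\perp$. So Lemma 4 applies.

The resulting subspace contains every $\theta$-answer of the round, because that answer equals

$$\mu\theta_j+M(\varphi_j-P_{V_1}e)+(-\mu e-My+a).$$

Perform steps 2 and 3 symmetrically on $V_1$, using $U_1$, $-M^\top$ and $b$. The two enlargements are dependent, but we only use their separate expectations.

Each dimension grows by at most $2K+1\le3K$. Hence $D\ge D_0$ in every application of Lemma 4, including the one for the output below. Conditionally on the past and on $K$, Lemma 4 and Jensen's inequality give

$$\mathbb E\,X^+\le\tau^{2K+1}X+(1+\epsilon)\,\psi(\tau^KY)\le\tau^{3K}\big(X+(1+\epsilon)\psi(Y)\big). \tag{8}$$

The same holds with $X$ and $Y$ exchanged.

**All rounds.** Let $Q_t$ be the number of points queried in the first $t$ rounds. If the algorithm stops before $n$ rounds, freeze all variables. Put

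$$z_t=\max\big\{\mathbb E[\tau^{-3Q_t}X_t],\ \mathbb E[\tau^{-3Q_t}Y_t]\big\}.$$

We have $\tau^{-3Q_t}\psi(Y_t)\le\psi(\tau^{-3Q_t}Y_t)$. So (8) and Jensen's inequality yield

$$z_{t+1}\le z_t+(1+\epsilon)\psi(z_t),\qquad z_0=2/R^2 .$$

Since $L^2=\mu^2+\beta^2$, recursion (2) says exactly that $\bar z_t=2/\rho_t$ satisfies $\bar z_{t+1}=\bar z_t+\psi(\bar z_t)$. Put $Z_t=z_0(\bar z_t/z_0)^{1+\epsilon}$, so that $Z_t\ge\bar z_t$. If $z_t\le Z_t$, then Bernoulli's inequality gives

$$z_{t+1}\le Z_t\Big(1+(1+\epsilon)\frac{\psi(\bar z_t)}{\bar z_t}\Big)\le Z_t\Big(\frac{\bar z_{t+1}}{\bar z_t}\Big)^{1+\epsilon}=Z_{t+1}.$$

Hence $z_n\le Z_n$.

Finally, add the two Gaussian vectors of the output. The output lies in the resulting $U\times V$, and both $\mathbb EX$ and $\mathbb EY$ are at most $\tau^{3Q+1}Z_n$. Therefore

$$\mathbb E\|\hat\omega-\omega^*\|^2\ge\frac1{\mathbb EX}+\frac1{\mathbb EY}\ge\frac{2e^{-\epsilon}}{Z_n}=e^{-\epsilon}R^2\Big(\frac{\rho_n}{R^2}\Big)^{1+\epsilon}.$$

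Letting $p\to\infty$ and using part (i) gives $\mathcal E(n,0)=\rho_n$. ∎

## D Lower bounds with repeated rounds

### D.1 Span runs

Let $\mathcal H$ be a Euclidean space of dimension $h$, let $e\in\mathcal H$ be a unit vector, and let $M_1,\dots,M_N$ be matrices on $\mathcal H$ of norm at most $\beta$. The *base game* is (1) with $\theta^*=\varphi^*=e$, $a_\xi=b_\xi=0$ and $\xi$ uniform on $\{1,\dots,N\}$.

A *span run* is a sequence of rounds on the base game, followed by an output, with the following property. The $\theta$-part of every point lies in the span of the $\theta$-answers of earlier rounds, and likewise for $\varphi$.

**Lemma 5.** Let $A\in\mathcal A(n,m)$ query at most $Q$ points, and let $\Psi:[0,\infty)\to[0,1]$ be convex and nonincreasing. Suppose that

$$\min\{\|\hat\theta-e\|^2,\|\hat\varphi-e\|^2\}\ge\Psi(m')$$

for every span run that has at most $Q$ rounds, $m'$ of them repeated, and whose $n$ samples take distinct values. Then the worst-case error of $A$ on the games (1) satisfying Assumptions 1–3 with $\sigma=0$ is at least $R^2(\Psi(m)-n^2/N)$. If $A$ is separated, the hypothesis is needed only for separated runs.

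*Proof.* Take $B>2(Q+1)h$, and identify $\mathbb R^p$ with the space of $h\times B$ matrices. Let $M_i$ act by left multiplication. Put $\theta^*=\varphi^*=(R/\sqrt2)\,ef^\top$ for a unit vector $f\in\mathbb R^B$, and run $A'$ on this game.

Generate all the Gaussian matrices $g_j,g'_j$, $j\le Q+1$, in advance. Let $f'$ be the component of $f$ orthogonal to all their rows. Then $0<\|f'\|\le1$ almost surely, and $\mathbb E\|f'\|^2=1-2(Q+1)h/B$. Consider the linear map

$$\Pi(x)=\frac{\sqrt2\,xf'}{R\|f'\|^2}\in\mathcal H .$$

It sends every Gaussian matrix to $0$ and sends $\theta^*$ to $e$. It commutes with every $M_i$ and $M_i^\top$. By Lemma 3(b), it therefore maps the run of $A'$ to a span run with the same samples and rounds.

Moreover $\|x\|^2\ge\frac{R^2}2\|f'\|^2\|\Pi x\|^2$. When the samples are distinct, the squared error of $A'$ is thus at least $R^2\|f'\|^2\Psi(m')$. They fail to be distinct with probability at most $n^2/N$. Since $\Psi\le1$, the expected squared error is at least

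$$R^2\Big(\mathbb E\,\Psi(m')-\frac{n^2}N-\frac{2(Q+1)h}B\Big).$$

Lemma 3(a) gives $\mathbb Em'\le m$, so $\mathbb E\Psi(m')\ge\Psi(m)$ by Jensen's inequality. Apply Lemma 3(a) to the error, and let $B\to\infty$. ∎

**Lemma 6.** Consider a span run with $T$ rounds. Let $e\in W_0\subset\dots\subset W_T$ be subspaces. Let $\ell_1,\ell_2$ be linear forms on $W_T$, of squared norm at most $Z$, with $\ell_1(e)=\ell_2(e)=1$. Suppose that the matrix $M$ of each round $t+1$ satisfies:

- if the $\theta$-answer is returned, then $MW_t\subset W_{t+1}$ and $\ell_1\circ M=-\mu\ell_2$ on $W_t$;
- if the $\varphi$-answer is returned, then $M^\top W_t\subset W_{t+1}$ and $\ell_2\circ M^\top=\mu\ell_1$ on $W_t$.

Then $\|\hat\theta-e\|^2$ and $\|\hat\varphi-e\|^2$ are both at least $1/Z$.

*Proof.* We show by induction that the $\theta$-answers of the first $t$ rounds lie in $W_t\cap\ker\ell_1$ and the $\varphi$-answers lie in $W_t\cap\ker\ell_2$. The two parts of any point of round $t+1$ lie in these subspaces. So its returned answers lie in $W_{t+1}$, and

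$$\ell_1\big(\mu(\theta-e)+M(\varphi-e)\big)=-\mu+\mu=0,\qquad \ell_2\big(\mu(\varphi-e)-M^\top(\theta-e)\big)=-\mu+\mu=0 .$$

This completes the induction. It follows that $1=\ell_1(e-\hat\theta)\le\sqrt Z\,\|e-\hat\theta\|$, and likewise for $\hat\varphi$. ∎

### D.2 The exponential term of Theorem 3 for $m\le n$

Fix $A\in\mathcal A(n,m)$ and its query bound $Q$. We build a game in which the first round on a sample is masked by noise, and further rounds only advance along a long chain. A parameter $s\in(0,1]$ balances the two effects.

**The matrices.** Let $\mathcal H$ have an orthonormal basis $(e_w)$ indexed by the words of length at most $Q$ over $\{1,\dots,N\}$, and put $e=e_\emptyset$. Set $\beta_0=0$, $\beta_1=s\beta/2$ and $\beta_k=\beta/2$ for $k\ge2$.

Given a letter $i$, every word can be written uniquely as $i^kw$, where $k\ge0$ and $w$ does not begin with $i$. Define

$$M_ie_{i^kw}=\beta_{k+1}e_{i^{k+1}w}+\beta_ke_{i^{k-1}w},$$

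omitting words longer than $Q$. The matrix $M_i$ is symmetric and its absolute row sums are at most $\beta$. Hence $\|M_i\|\le\beta$.

**The linear forms.** Define $q_0=1$, $q_{-1}=0$ and

$$\beta_{k+1}q_{k+1}=\mu q_k+\beta_kq_{k-1}. \tag{9}$$

If the maximal blocks of equal letters in $w$ have lengths $k_1,\dots,k_r$, put $q(w)=q_{k_1}\cdots q_{k_r}$. With $\mathrm j=\sqrt{-1}$, let $\ell_1$ and $\ell_2$ be the real and imaginary parts of the linear map given by

$$\ell(e_w)=(1+\mathrm j)\,\mathrm j^{|w|}q(w).$$

By (9), $\ell(M_ie_w)=\mathrm j\mu\,\ell(e_w)$ for every $i$ and every word of length less than $Q$. On these words we therefore have $\ell_1\circ M_i=-\mu\ell_2$ and $\ell_2\circ M_i=\mu\ell_1$. Also $\ell_1(e)=\ell_2(e)=1$ and $|\ell_1(e_w)|=|\ell_2(e_w)|=q(w)$.

Consider a span run with distinct samples. Suppose that its rounds use the letters $i_1,\dots,i_T$, with $T\le Q$, and that $m'$ rounds are repeated. Let $\mathcal S_t$ be the set of words that are subsequences of $i_t\cdots i_1$, and put $W_t=\mathrm{span}\{e_w:w\in\mathcal S_t\}$. The matrix $M_{i_{t+1}}$ either prepends $i_{t+1}$ or deletes the first letter, so it maps $W_t$ into $W_{t+1}$. Lemma 6 applies with

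$$Z=\sum_{w\in\mathcal S_T}q(w)^2 .$$

**Bounding $Z$.** Put $\nu=2\mu/\beta$. Then (9) gives $q_1=\nu/s$, $q_2=\nu q_1+s$, and $q_{k+1}=\nu q_k+q_{k-1}$ for $k\ge2$. By induction, $q_k\le\max\{s,\nu/s\}(1+\nu)^{k-1}$ for $k\ge1$. Hence

$$q_k^2\le\gamma\,(1+\nu)^{2(k-1)},\qquad\text{where }\ \gamma=s^2+\nu^2/s^2. \tag{10}$$

Read a word of $\mathcal S_T$ from right to left, and embed it in $i_1,\dots,i_T$ by always taking the earliest available position. Let $t_1<\dots<t_r$ be the positions where its blocks end, and put $t_0=0$. These positions determine the word. Indeed, block $j$ has letter $i_{t_j}$, and its length is the number of occurrences of that letter in $(t_{j-1},t_j]$.

A block that ends at a non-repeated round has length one, so it contributes the factor $\nu^2/s^2$ to $q(w)^2$. For the other blocks we use (10). Every position of a block except its first is a repeated round, so $\sum_j(k_j-1)\le m'$. Summing over all sets of end positions gives

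$$Z\le(1+\nu)^{2m'}\,(1+\nu^2/s^2)^n\,(1+\gamma)^{m'} .$$

Lemma 5 therefore applies with $\Psi(x)=\exp\big(-n\nu^2/s^2-x(2\nu+\gamma)\big)$.

**Choosing $s$.** Take $s^2=\min\{1,\nu\sqrt{n/m}\}$, with $s=1$ if $m=0$. Then $1/s^2\le1+\sqrt{m/n}/\nu$. Using $m\le n$,

$$-\log\Psi(m)\le\frac{2n\nu^2}{s^2}+ms^2+2m\nu\le2n\nu^2+5\nu\sqrt{nm}.$$

For $\kappa\ge2$ we have $\nu^2=4/(\kappa^2-1)\le16/(3\kappa^2)$, so the right side is at most $12\Lambda$. Letting $N\to\infty$ gives $\mathcal E(n,m)\ge R^2e^{-12\Lambda}$. ∎

**The lower bound in Corollary 1.** On these games, $\mathrm{Gap}(\omega)=\frac\mu2\|\omega-\omega^*\|^2$. For $1\le m\le n$, choose $\mu=L/(2\sqrt{nm})$. Then $\kappa\ge2$ and $\Lambda\le3/4$. So the worst-case expected gap is at least $e^{-9}LR^2/(4\sqrt{nm})$. ∎

### D.3 End of the proof of Theorem 3

The two remaining bounds are one-dimensional and hold for every $m$.

First let $F(\omega,\xi)=L\xi(\omega-\omega^*)$, where $\xi$ is Bernoulli with mean $1/\kappa$ and $\omega^*=\pm R$ has a uniform sign. Assumptions 1–3 hold. With probability $(1-1/\kappa)^n\ge e^{-2n/\kappa}$, all the samples vanish, and the output is then independent of the sign. So the error is at least $R^2e^{-2n/\kappa}$. For $m\ge n$, this is at least $R^2e^{-12\Lambda}$.

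Next, for $\sigma>0$, let $F(\omega,\xi)=\mu(\omega-\omega^*)+\sigma\xi$ with $\xi$ standard Gaussian. Take $\omega^*=\pm r$ with a uniform sign, where $r^2=\min\{R^2,\sigma^2/(4\mu^2n)\}$. All answers are determined by the $n$ numbers $\sigma\xi_i-\mu\omega^*$. Their laws under the two signs have Kullback–Leibler divergence $2n\mu^2r^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any estimate of the sign is thus wrong with probability at least $1/4$, and the error is at least $r^2/4\ge v/16$. ∎

### D.4 Proof of Theorem 4

We may assume $n<\kappa^2-1=\beta^2/\mu^2$. Let $\mathcal H$ have an orthonormal basis indexed by the reduced words of length at most $Q$ in the free group on the generators $1,\dots,N$, and put $e=e_\emptyset$. Define $M_ie_w=\beta e_{iw}$, where the product is taken in the group and words longer than $Q$ are replaced by zero. Then $\|M_i\|\le\beta$ and $M_i^\top e_w=\beta e_{i^{-1}w}$, with the same convention.

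Consider a separated span run with distinct samples and at most $Q$ rounds. Let $I$ and $J$ be the sets of letters used for $\theta$-answers and for $\varphi$-answers. They are disjoint, so every word over the alphabet $I\cup J^{-1}$ is reduced. Let $W_t$ be the span of these words of length at most $t$.

Set $\ell_1(e)=\ell_2(e)=1$. For $i\in I$ and $j\in J$, define recursively

$$\ell_1(e_{iw})=-\tfrac\mu\beta\,\ell_2(e_w),\qquad \ell_2(e_{iw})=0,\qquad \ell_1(e_{j^{-1}w})=0,\qquad \ell_2(e_{j^{-1}w})=\tfrac\mu\beta\,\ell_1(e_w).$$

The hypotheses of Lemma 6 hold by construction. There are at most $n^k$ words of length $k$, and on each of them both forms have absolute value at most $(\mu/\beta)^k$. So we may take

$$Z=\sum_{k\ge0}\Big(\frac{n\mu^2}{\beta^2}\Big)^k=\Big(1-\frac n{\kappa^2-1}\Big)^{-1}.$$

Apply Lemma 5 with $m=Q$ and the constant function $\Psi=1/Z$, and let $N\to\infty$. ∎
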